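\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Ind}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\Pb}{\mathcal{P}}
\allowdisplaybreaks

\title{\bf The Communication Complexity of\\ Adversarial Multi Agent Multi Armed Bandit Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how often a group of agents must communicate when they face a common multi armed bandit whose rewards vary arbitrarily in time. Let there be $n_A$ agents, $n_O$ options and $T$ steps, and let $n_*=\min(n_A,n_O)$. We give a policy under which every agent attains the regret $\sqrt{n_OT/n_*}$ of a centralized controller, up to logarithmic factors, while the whole group makes $O(\log^2 n_*)$ broadcasts in expectation, each of $O(\log n_*)$ bits. The number of broadcasts does not depend on $T$. Earlier policies with this regret communicate at every step. We prove that $\Omega(\log^2 n_*)$ rounds are necessary even if messages are unlimited. More generally, $B$ rounds are worth $2^{\Theta(\sqrt B)}$ fully connected agents. If the rounds are scheduled, drawn from a random graph or requested by the receiver, they are worth only $O(B)$ agents.
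\end{abstract}

\section{Introduction}

In a \emph{multi armed bandit} (MAB) problem an agent chooses one of $n_O$ options at each of $T$ steps and sees only the reward of the option chosen. Its regret is the amount by which it falls short of the best single option. For stationary rewards the optimal regret was found by Lai and Robbins \cite{LR}. For rewards that vary arbitrarily, known as the adversarial case, the optimal regret is $\sqrt{n_OT}$ up to a logarithmic factor \cite{ACFS}. The dependence on $n_O$ is the cost of exploration, and a group can share this cost. If $n_A$ agents pool every observation, the regret of each falls to about $\sqrt{n_OT/n_*}$, where $n_*=\min(n_A,n_O)$ \cite{AK,SBCA,CGMM}. We call this the \emph{centralized regret}. A basic question about the multi agent problem is how much communication is needed to attain it.

For stationary rewards the answer is that little is needed. Wang et al.\ \cite{WHCW} obtain nearly centralized regret by transmitting $O(n_A\log(n_An_O))$ numbers. Further upper and lower bounds appear in \cite{CSGS,Yang,KZ,BLM}. The upper bounds rest on the fact that an option which has been found to be poor stays poor, so that the agents soon have nothing left to report.

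This reasoning fails for adversarial rewards, where any option may become the best one at any time. The policies of Awerbuch and Kleinberg \cite{AK}, Cesa-Bianchi et al.\ \cite{CGMM}, Bar-On and Mansour \cite{BM} and Yi and Vojnovi\'c \cite{YV} all communicate at every step. Communication has also been studied for adversarial problems in which the losses themselves are divided among the sites \cite{KLR,WZ,QZC}, which is a different model. For common adversarial rewards we know of no earlier policy that attains the centralized regret with an amount of communication independent of $T$.

Our starting point is the work of Pankayaraj and Maithripala \cite{PM}. They consider agents with common, possibly non stationary, rewards and propose that the communication graph should depend on what the agents have seen. They prove a logarithmic regret bound when one option is better than all the others at all times. Their simulations suggest that a few well chosen connections do better than a much denser Erd\H{o}s--R\'enyi (ER) graph. This leaves open how little communication a history dependent policy can use, and how large its advantage is.

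This paper answers both questions for arbitrary bounded reward sequences. There are three results.
\begin{enumerate}
\item An expected $O(\log^2n_*)$ short broadcasts, in total over all agents and all steps, give every agent the centralized regret up to a factor $O(\log n_*\sqrt{\log T})$ (Theorem \ref{thm:upper}).
\item With $B$ rounds of unlimited communication, called whenever any agent wishes, the regret is at least $2^{-O(1+\sqrt B)}\sqrt{n_OT}$ (Theorem \ref{thm:lower}). Thus the order $\log^2n_*$ is optimal, and the best regret for smaller budgets is $2^{-\Theta(\sqrt B)}\sqrt{n_OT}$ up to logarithmic factors (Corollary \ref{cor:trade}).
\item If an agent hears from the others $B$ times, and these times are fixed, random or chosen by that agent, then its regret is $\Omega(\sqrt{n_OT/B})$ (Theorem \ref{thm:passive}). Such policies, which include ER graphs, need about $n_*$ rounds in place of $\log^2 n_*$.
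\end{enumerate}

The idea behind the first result is that a report can be profitable even when it names the wrong option. An agent sees its own rewards, so it can follow a rising option and abandon it cheaply when the rise ends. What it earns during the rise is never returned. We show that $O(\log n_*)$ suitably sampled reports earn enough to cancel a constant fraction of the regret of a given policy. Stacking $O(\log n_*)$ such improvements leads to the centralized regret.

Several tools are borrowed. Improving a weak online policy in layers, with a small pool of options and regret bounds on intervals, is the approach of Peng and Zhang \cite{PZ} and Peng and Rubinstein \cite{PR} to learning with little memory. Their pools are resampled in every epoch, whereas here each change costs a message. Dividing the options among the agents and transmitting only names is done in \cite{CSGS} for stationary rewards. Our basic learner is a subsampled form of Neu's Exp3-SIX \cite{Neu}, which uses the fixed share update of \cite{HW}. Reports are selected by weighted reservoir sampling with exponential keys \cite{ES,JSTW}, with weights in the spirit of the rarely switching algorithms of \cite{KV,GVW}.

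Section \ref{sec:problem} states the problem. Section \ref{sec:select} gives the option selection policy, and Section \ref{sec:comm} gives the communication policy and the regret bound. Section \ref{sec:lower} contains the lower bounds. All proofs are in the appendix.

\section{The Multi Agent Bandit Problem with a Communication Budget}\label{sec:problem}

At step $t$ agent $j\in\{1,\dots,n_A\}$ chooses an option $\varphi_j^t\in\{1,\dots,n_O\}$, and then receives and observes the reward $X^t_{\varphi_j^t}$. The agents know $n_A$, $n_O$, $T$ and their own indices.

\begin{assumption}\label{as:main}
The rewards $X_i^t\in[0,1]$ form an arbitrary array that is fixed before play, and $T\ge n_O\ge2$.
\end{assumption}

This assumption is in force throughout. As in \cite{PM,CGMM,BM,YV}, agents who choose the same option at the same step receive the same reward. Random rewards that are not influenced by the agents are covered by conditioning on their values. No stationarity, independence or gap is required. The regret of agent $j$ is
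\[
R_j(T)\triangleq\max_i\sum_{t=1}^TX_i^t-E\Big(\sum_{t=1}^TX^t_{\varphi_j^t}\Big),
\]
and $i_*$ denotes an option that attains the maximum.

\begin{definition}\label{def:budget}
At the end of any step, any agent may call an \emph{exchange} on the basis of what it has seen. If one is called, all agents may broadcast arbitrary messages before the next step. If none is called, they learn only that fact. A policy has \emph{budget} $B$ if the expected number of exchanges is at most $B$ for every reward array. We write $R^*(B)$ for the infimum of $\sup_X\max_jR_j(T)$ over policies with budget $B$.
\end{definition}

\begin{remark}
The agents may use private randomness and a shared random string. The lower bounds allow all of this, as well as unlimited messages and signaling by silence. Our policy sends only short messages, and Corollary \ref{cor:observe} removes the shared string.
\end{remark}

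An \emph{interval} is a set of consecutive steps. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

\section{Layered Option Selection Policy}\label{sec:select}

Fix an integer $n$ with $2\le n\le n_*$ and let $k=\lceil n_O/n\rceil$. Agents $1,\dots,n$ are called \emph{scouts}. Scout $j$ has a publicly known list of options $i(j,1),\dots,i(j,k)$, and every option is on some list. The policy has levels $\ell=0,\dots,L$ and uses the parameters
\begin{align*}
\gamma&=0.999,& L&=\lceil\ln n/\ln(1/\gamma)\rceil,& \lambda&=\lceil\log_2n\rceil,\\
\Lambda&=\ln\big(8(L+1)n_OT^3\big),& \delta_\ell&=1000\,\gamma^{-2(L-\ell)}\sqrt{kT\Lambda},& \Delta_\ell&=4000\,\lambda\,\delta_\ell .
\end{align*}
Here $\delta_\ell$ is the accuracy at which level $\ell$ works and $\Delta_\ell$ is its target regret. Note that $L=O(\log n)$ and $\Lambda=O(\log T)$. The sampling rates are
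\[
\beta_\ell=\gamma^{3(L-\ell)}/4000\quad(\ell<L),\qquad \beta_L=1-2\sum_{\ell<L}\beta_\ell\ \ge\ \tfrac12 .
\]
No attempt has been made to optimize the constants.

Each level runs one copy of the following \emph{learner}, which has $d\le n_O$ actions and a rate $\beta\in(0,1]$. Let $\eta=\sqrt{\beta\Lambda/(dT)}$ and let $p^1$ be uniform. At step $t$ the actions have rewards $y_t(a)\in[0,1]$. The learner draws $A^t\sim p^t$, and independently, with probability $\beta$, it is shown $y_t(A^t)$. It then sets
\begin{equation}\label{eq:learner}
\hat c_t(a)=\frac{(1-y_t(a))\,\Ind{A^t=a\text{ and }y_t(a)\text{ is shown}}}{\beta p^t(a)+\eta},\qquad
p^{t+1}(a)=\Big(1-\frac1T\Big)\frac{p^t(a)e^{-\eta\hat c_t(a)}}{\sum_{a'}p^t(a')e^{-\eta\hat c_t(a')}}+\frac1{dT}.
\end{equation}
Its \emph{interval regret} is the maximum of $\sum_{t\in I}(y_t(a)-y_t(A^t))$ over all intervals $I$ and actions $a$.

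\begin{lemma}\label{lem:learner}
Suppose that $y_t$, which may depend on the past, is determined before the two draws of step $t$. Then the interval regret is at most $7\sqrt{dT\Lambda/\beta}$ with probability at least $1-(d+2)T^2e^{-\Lambda}$.
\end{lemma}

Each level $\ell<L$ has at all times a \emph{leader}. This is a scout whose identity is known to all agents, and it is chosen as described in Section \ref{sec:comm}. Each scout also marks every entry of its list as \emph{active} or \emph{dropped}, privately and separately for each level $\ell<L$. All entries start active.

\begin{definition}\label{def:select}
The \emph{layered option selection policy} does the following at step $t$. All draws are made from the shared string.
\begin{enumerate}
\item \emph{Recommendations.} Learner $0$ has the $n_O$ options as its actions, and its draw is denoted by $\pi_0^t$. For $\ell=0,\dots,L-1$ in turn, learner $\ell+1$ draws one of the actions $0,\dots,k$. Action $0$ stands for the option $\pi_\ell^t$. Action $a\ge1$ stands for $i(j,a)$, where $j$ is the current leader of level $\ell$. The option so obtained is $\pi_{\ell+1}^t$. The reward of an action is that of the option it stands for, and learner $\ell$ has rate $\beta_\ell$.
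\item \emph{Slot.} A slot $\sigma^t$ is drawn independently. It equals $(\ell,0)$ with probability $\beta_\ell$ for $\ell\le L$. It equals $(\ell,a)$ with probability $\beta_\ell/k$ for $\ell<L$ and $1\le a\le k$.
\item \emph{Play.} In slot $(\ell,0)$ every agent plays $\pi_\ell^t$, and the reward is shown to learner $\ell$ alone. In slot $(\ell,a)$ with $a\ge1$, each scout $j$ whose entry $a$ is active at level $\ell$ plays $i(j,a)$. The other agents play $\pi_\ell^t$, and no learner is shown anything.
\item \emph{Estimation.} For each entry $a$ that is active at level $\ell$, scout $j$ computes the estimate $\hat z^t_{\ell ja}$ of the \emph{lead} $z^t_{\ell ja}$, where
\[
z^t_{\ell ja}=X^t_{i(j,a)}-X^t_{\pi_\ell^t},\qquad
\hat z^t_{\ell ja}=\frac{k\,X^t_{i(j,a)}\Ind{\sigma^t=(\ell,a)}-X^t_{\pi_\ell^t}\Ind{\sigma^t=(\ell,0)}}{\beta_\ell}.
\]
At levels with $\delta_\ell\ge T$ it uses $\hat z^t_{\ell ja}=0$ instead. If $\sum_{s\le t}\hat z^s_{\ell ja}\le-502\Delta_\ell$, the entry is dropped at level $\ell$ for good. At all later steps we put $z_{\ell ja}=\hat z_{\ell ja}=0$.
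\end{enumerate}
\end{definition}

A learner is shown a reward only when all agents have observed it. Every agent can therefore compute every recommendation from the shared string, its own rewards and the identities of the leaders.

\begin{lemma}\label{lem:good}
With probability at least $1-1/T$ the following event $\mathcal E$ occurs. Learner $0$ has interval regret at most $\delta_0$. For each $\ell<L$, learner $\ell+1$ has interval regret at most $\delta_\ell$, and $|\sum_{t\in I}(\hat z^t_{\ell ja}-z^t_{\ell ja})|\le\delta_\ell$ for all $j$, $a$ and intervals $I$.
\end{lemma}

\section{Record Based Communication Policy}\label{sec:comm}

A scout raises a private alarm whenever one of its options gains noticeably on the recommendation of a level. There can be more than $n$ alarms, and only a few can be broadcast. Each alarm of a scout is given twice the weight of its previous one.

\begin{definition}\label{def:comm}
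Let $m=240000\lambda$, and call the multiples of $\lceil\sqrt T\rceil$ \emph{checkpoints}. The \emph{record based communication policy} does the following at each level $\ell<L$.
\begin{enumerate}
\item \emph{Alarms.} Let scout $j$ have raised fewer than $m$ alarms at this level, the latest at step $t'$ (with $t'=0$ if there is none). It raises an alarm at the end of checkpoint $t$ if $\sum_{s\in I}\hat z^s_{\ell ja}\ge4\delta_\ell$ for some $a$ and some interval $I\subseteq(t',t]$.
\item \emph{Keys.} The $\nu$th alarm of scout $j$ has a \emph{key}, which is an exponential random variable of rate $2^{\nu-1}$. The level also has an initial key of rate $n$, owned by scout $1$. All keys are independent and are read from the shared string. A key is \emph{present} once its alarm has been raised, and the initial key is always present.
\item \emph{Messages.} On raising its $\nu$th alarm, scout $j$ broadcasts $(\ell,j,\nu)$ if and only if the key is smaller than all keys of this level that were present before the current step.
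\item \emph{Leader.} The leader during step $t$ is the owner of the smallest key present at the end of step $t-1$.
\end{enumerate}
\end{definition}

By induction all agents know the smallest present key, so the policy can be carried out. If a scout raises consecutive alarms at steps $t'<t''$ and is the leader at every step of $(t',t'']$, we call $(t',t'']$ a \emph{useful window}. In such a window the next learner has access to an option while that option is gaining.

\begin{lemma}\label{lem:race}
Fix a level $\ell<L$ and condition on the times of all its alarms. The expected number of messages at this level is at most $m$. If the largest number of alarms raised by one scout is $\alpha\ge300\lambda$, then with probability at least $1-n^{-4}$ there are at least $\alpha/30+1$ disjoint useful windows.
\end{lemma}

The lemma converts alarms into gains. If the recommendation $\pi_\ell$ has large regret, the scout of $i_*$ raises many alarms. Then $\pi_{\ell+1}$ gains a proportional amount, whether or not that scout is ever heard. This leads to the main theorem.

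\begin{theorem}\label{thm:upper}
Let $2\le n\le n_*$. For every reward array, the policy of Definitions \ref{def:select} and \ref{def:comm} gives every agent $j$ the regret
\[
R_j(T)=O\Big(\log n\,\sqrt{\frac{n_O}{n}\,T\log T}\Big).
\]
The expected total number of broadcasts is at most $Lm=O(\log^2n)$, and each has $O(\log n)$ bits.
\end{theorem}

\begin{remark}
Dropping an option for good is normally unsafe with adversarial rewards, and $i_*$ may indeed be dropped. The proof shows that $i_*$ can then recover only through a rise so large that a coarser level notices it. The resulting gain makes the regret of the recommendations negative.
\end{remark}

In the model of \cite{PM} there are no messages, and an agent only sees the current choices and rewards of the neighbors it selects. The theorem implies that a single neighbor is enough in that model.

\begin{corollary}\label{cor:observe}
Let $n_*\ge2$.
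\begin{enumerate}
\item[(a)] The $O(\cdot)$ bounds of Theorem \ref{thm:upper} hold without a shared random string, at the price of one more broadcast of $O(\log T)$ bits.
\item[(b)] Suppose that there are no messages and no shared string, and that at each step each agent sees the option chosen by one other agent, whom it selects. Then there is a policy that gives every agent regret $O\big(\log n_*\sqrt{n_OT\log T/n_*}+\sqrt T\log^3n_*\big)$.
\end{enumerate}
\end{corollary}

\section{Lower Bounds and Comparison with Random Communication}\label{sec:lower}

The count $Lm$ is a product of two logarithms, one for the number of scales and one for the messages at each scale. Both are necessary.

\begin{theorem}\label{thm:lower}
For every policy with budget $B$ and every agent $j$ there is a reward array for which
\[
R_j(T)\ \ge\ \sqrt{n_OT}\,\max\Big\{\frac1{32\sqrt{n_*}},\ 2^{-16\sqrt B-28}\Big\}.
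\]
\end{theorem}

Choosing the number of scouts to fit the budget gives the whole trade-off.

\begin{corollary}\label{cor:trade}
There are absolute constants $c,C>0$ such that, for all $n_A\ge1$, $T\ge n_O\ge2$ and $B\ge0$,
\[
c\sqrt{n_OT}\,\max\Big\{\frac1{\sqrt{n_*}},\,2^{-C\sqrt B}\Big\}\ \le\ R^*(B)\ \le\ C\sqrt{n_OT\log T}\,\max\Big\{\frac{\log(2n_*)}{\sqrt{n_*}},\,2^{-c\sqrt B}\Big\}.
\]
\end{corollary}

\begin{remark}
For any fixed $\varepsilon>0$ and large $n_*$, a regret of $n_*^{-\varepsilon}\sqrt{n_OT}$ already requires $B=\Omega(\varepsilon^2\log^2n_*)$. The number of broadcasts in Theorem \ref{thm:upper} with $n=n_*$ is therefore optimal up to a constant factor for the regret it achieves, as long as $\log T\le n_*^{0.9}$, say.
\end{remark}

It is essential that the sender decides when to communicate. Call agent $j$ \emph{passive} if at the end of each step it decides whether to listen, using only its own rewards, the messages it has already received and the random strings. When it listens it may learn everything the others have seen. Otherwise it learns nothing from them. This covers fixed schedules, and schedules in which each exchange sets the time of the next, as in \cite{KZ}. It also covers ER graphs: the graphs are part of the shared string, and $j$ listens whenever it has a neighbor.

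\begin{theorem}\label{thm:passive}
Let $B\ge1$ be an integer, $n_O\ge4$ and $T\ge4Bn_O$. Suppose that agent $j$ is passive and listens at most $B$ times in expectation for every reward array. Then for some reward array
\[
R_j(T)\ \ge\ \frac1{136}\sqrt{\frac{n_OT}{B}} .
\]
\end{theorem}

For example, let $n_A=n_O=n$ and $T=n^3$. Regret $\sqrt T$, up to logarithmic factors, is attained with $O(\log^2n)$ broadcasts by the record based policy. Under any ER policy it requires every agent to communicate at $n/\mathrm{polylog}(n)$ steps. The advantage of history dependent communication can thus be exponential.

\section{Conclusion}

Agents who face a common adversarial bandit need $\Theta(\log^2n_*)$ rounds of communication to perform nearly as well as a centralized controller, and messages of logarithmic length suffice. Smaller budgets $B$ reduce the regret by a factor $2^{\Theta(\sqrt B)}$. These savings are not available to scheduled, random or receiver driven communication.

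The constants of the policy are far too large for practical use. We have not determined the constant in the exponent, or whether the factor $\log n_*\sqrt{\log T}$ can be removed. The analysis also uses that the rewards are fixed in advance and are the same for all agents. Rewards observed with independent noise by each agent are not treated.

\appendix
\section*{Appendix}

\section{Accuracy of the Learners and the Estimates}

We repeatedly use the following consequence of Markov's inequality. If adapted random variables $U_t$ satisfy $E_t(e^{U_t})\le1$, where $E_t$ is expectation given the past, then for each fixed interval $I$
\begin{equation}\label{eq:markov}
\Pb\Big(\sum_{t\in I}U_t>\Lambda\Big)\le e^{-\Lambda}.
\end{equation}
There are at most $T^2$ intervals.

\begin{proof}[Proof of Lemma \ref{lem:learner}]
The argument follows \cite{Neu}. Include $y_t$ in the past at step $t$. Write $c_t=1-y_t$, $\bar c_t=\sum_ap^t(a)c_t(a)$ and $q_a=\beta p^t(a)$. Let
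\[
Y_t=1-\sum_ap^t(a)e^{-\eta\hat c_t(a)}\in[0,1).
\]
By (\ref{eq:learner}), $\ln p^{t+1}(a)-\ln p^t(a)\ge-2/T-\eta\hat c_t(a)+Y_t$. Since $1/(dT)\le p^t(a)\le1$ and $\ln(dT)+2\le\Lambda$, summing gives
\begin{equation}\label{eq:a1}
\sum_{t\in I}Y_t\le\eta\sum_{t\in I}\hat c_t(a)+\Lambda .
\end{equation}

The reward of action $a$ is shown with probability $q_a$. When it is shown, the inequality $x/(1+x)\le\ln(1+x)$ with $x=\eta c_t(a)/q_a$ gives $\eta\hat c_t(a)\le\ln(1+x)$. Hence $E_t(e^{\eta\hat c_t(a)})\le1+\eta c_t(a)\le e^{\eta c_t(a)}$. By (\ref{eq:markov}), except with probability $e^{-\Lambda}$,
\begin{equation}\label{eq:a2}
\eta\sum_{t\in I}\hat c_t(a)\le\eta\sum_{t\in I}c_t(a)+\Lambda .
\end{equation}

Next, the inequality $1-e^{-x}\ge x/(1+x)$ gives
\[
E_t(Y_t)\ge\sum_aq_a\,p^t(a)\frac{\eta c_t(a)}{q_a+2\eta}\ge\eta\bar c_t-\frac{2d\eta^2}\beta .
\]
Also $Y_t\le\eta/\beta$, and $Y_t=0$ unless a reward is shown, so $E_t(Y_t^2)\le\eta^2/\beta$. From $e^{-y}\le1-y+y^2/2$ for $y\ge0$ we get $E_t(e^{-Y_t})\le\exp(-\eta\bar c_t+3d\eta^2/\beta)$. Since $d\eta^2T/\beta=\Lambda$, except with probability $e^{-\Lambda}$,
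\begin{equation}\label{eq:a3}
\eta\sum_{t\in I}\bar c_t\le\sum_{t\in I}Y_t+4\Lambda .
\end{equation}

Adding (\ref{eq:a1})--(\ref{eq:a3}) gives $\sum_{t\in I}(\bar c_t-c_t(a))\le6\Lambda/\eta=6\sqrt{dT\Lambda/\beta}$. By the Azuma--Hoeffding inequality, $\sum_{t\in I}(c_t(A^t)-\bar c_t)\le\sqrt{T\Lambda/2}$ except with probability $e^{-\Lambda}$. A union bound over $d+2$ events for each interval completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:good}]
The reward vector of learner $\ell$ at step $t$ is determined by the earlier steps and the current draws of the lower learners, so Lemma \ref{lem:learner} applies. For $\ell<L$,
\begin{equation}\label{eq:v}
v_\ell\triangleq\sqrt{kT\Lambda/\beta_\ell}=\frac{\sqrt{4000}}{1000}\,\gamma^{(L-\ell)/2}\,\delta_\ell\le\frac{\gamma^{(L-\ell)/2}}{15}\,\delta_\ell .
\end{equation}
Learner $\ell+1$ has $k+1\le\min(2k,n_O)$ actions and rate at least $\beta_\ell$. Its bound is therefore at most $7\sqrt2\,v_\ell\le\delta_\ell$. Learner $0$ has $n_O\le nk$ actions, and $\gamma^L\le1/n$. Its bound is at most $7\sqrt n\,v_0\le\delta_0$.

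The claim about the estimates is trivial if $\delta_\ell\ge T$. Otherwise fix $\ell,j,a$, omit these indices, and condition on everything that precedes the draw of $\sigma^t$. Then $E_t(\hat z^t)=z^t$, $|\hat z^t|\le k/\beta_\ell$ and $E_t((\hat z^t)^2)\le2k/\beta_\ell$. Let $\theta=\Lambda/v_\ell$, so that $\theta|\hat z^t|\le v_\ell/T\le1$. From $e^y\le1+y+y^2$ for $y\le1$ we get
\[
E_t\big(e^{\pm\theta(\hat z^t-z^t)}\big)\le e^{2\theta^2k/\beta_\ell}=e^{2\Lambda/T}.
\]
By (\ref{eq:markov}) and (\ref{eq:v}), $|\sum_{t\in I}(\hat z^t-z^t)|\le3v_\ell\le\delta_\ell$ except with probability $2e^{-\Lambda}$.

Since $nk\le2n_O$, the total failure probability is at most
\[
\big((L+1)(n_O+2)+2Lnk\big)T^2e^{-\Lambda}\le6(L+1)n_OT^2e^{-\Lambda}\le1/T.\qedhere
\]
\end{proof}

\section{Communication and Regret Bounds}

\begin{proof}[Proof of Lemma \ref{lem:race}]
The alarms of level $\ell$ are determined by the rewards, the slots, the random numbers used by learners $0,\dots,\ell$, and the keys of the levels below $\ell$. They are therefore independent of the keys of level $\ell$, and we treat them as fixed.

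Let $\alpha_j(t)$ be the number of alarms of scout $j$ up to the end of step $t$. The rates of the keys present at that time add up to
\[
\Phi(t)=n+\sum_{j=1}^n\big(2^{\alpha_j(t)}-1\big)=\sum_{j=1}^n2^{\alpha_j(t)} .
\]
We have $\Phi(0)=n$, $\Phi(t)\le2\Phi(t-1)$ and $\Phi(T)\le2^mn$.

\emph{Messages.} An alarm at step $t$ whose key has rate $\omega$ is broadcast with probability $\omega/(\omega+\Phi(t-1))$. The expected number of messages at step $t$ is thus at most $x_t=\Phi(t)/\Phi(t-1)-1$. Since $x\le\log_2(1+x)$ on $[0,1]$, we get $\sum_tx_t\le\log_2(\Phi(T)/n)\le m$.

\emph{Useful windows.} Let $b=\lfloor(\alpha-\lambda)/3\rfloor$. Then $b\ge(\alpha-3\lambda)/3\ge0.33\alpha$ and $8^bn\le2^\alpha\le\Phi(T)$. For $u=0,\dots,b$ let $t_u$ be the first time at which $\Phi\ge8^un$. Since $\Phi$ at most doubles in a step, $\Phi(t_{u-1})\le\Phi(t_u)/4$.

Call the stage $(t_{u-1},t_u]$ \emph{successful} if the smallest key present at time $t_u$ belongs to an alarm that was raised in this stage and is followed, in this stage, by another alarm of the same scout. That scout is then the leader from the step after the first of these alarms through step $t_u$. So each successful stage contains a useful window.

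A present key of rate $\omega$ is the smallest at time $t_u$ with probability $\omega/\Phi(t_u)$. The keys that predate the stage have total rate at most $\Phi(t_u)/4$. The keys of the scouts' latest alarms at time $t_u$ have total rate at most $\sum_j2^{\alpha_j(t_u)-1}=\Phi(t_u)/2$. Hence each stage is successful with probability at least $1/4$.

The successes are independent. Indeed, by memorylessness the relative order of finitely many independent exponential variables is independent of their minimum. The outcomes of stages $1,\dots,u-1$ depend only on the relative order of the keys present at time $t_{u-1}$. The outcome of stage $u$ depends only on their minimum and on the new keys.

By the Chernoff bound, at least $b/8$ stages succeed except with probability $e^{-b/32}\le e^{-3\lambda}\le n^{-4}$. Finally $b/8\ge0.041\alpha\ge\alpha/30+1$, because $\alpha\ge300$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
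The number of messages is bounded by Lemma \ref{lem:race}, and a triple $(\ell,j,\nu)$ has $O(\log n)$ bits. It remains to bound the regret.

Let $\mathcal G$ be the event that the conclusion of Lemma \ref{lem:race} about useful windows holds at every level where $\alpha\ge300\lambda$. Then $\Pb(\mathcal G)\ge1-Ln^{-4}$. Fix $j_*,a_*$ with $i(j_*,a_*)=i_*$. We say that $i_*$ is dropped at a level if this entry is. Define
\[
r_\ell=\sum_{t=1}^T\big(X^t_{i_*}-X^t_{\pi_\ell^t}\big),\qquad
\rho_\ell=\max_I\sum_{t\in I}\big(X^t_{i_*}-X^t_{\pi_\ell^t}\big),
\]
where the maximum includes the empty interval. Thus $r_\ell\le\rho_\ell$. In Steps 1 to 3 we assume $\mathcal E\cap\mathcal G$. Comparing learner $\ell+1$ with its action $0$ shows, on $\mathcal E$ alone, that
\begin{equation}\label{eq:keep}
\rho_0\le\delta_0,\qquad r_{\ell+1}\le r_\ell+\delta_\ell,\qquad\rho_{\ell+1}\le\rho_\ell+\delta_\ell .
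\end{equation}

\emph{Step 1: alarms produce gains.} We claim that
\begin{equation}\label{eq:gain}
r_{\ell+1}\le r_\ell-\alpha\delta_\ell/30\qquad\text{if some scout raises $\alpha\ge300\lambda$ alarms at level $\ell$.}
\end{equation}
On $\mathcal G$ there are $g\ge\alpha/30+1$ disjoint useful windows. Consider one of them, with leader $j$. The alarm that ends it provides an entry $a$ and an interval $I$ inside the window with $\sum_{t\in I}z^t_{\ell ja}\ge3\delta_\ell$. Removing from $I$ the steps after the entry is dropped leaves an interval with the same sum. On that interval, action $a$ of learner $\ell+1$ earns at least $3\delta_\ell$ more than action $0$.

These $g$ intervals and the gaps around them partition the horizon into at most $2g+1$ intervals. Compare the learner with the corresponding action $a$ on each of the $g$ intervals, and with action $0$ on the gaps. This gives $r_\ell-r_{\ell+1}\ge3g\delta_\ell-(2g+1)\delta_\ell=(g-1)\delta_\ell$, which proves (\ref{eq:gain}).

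\emph{Step 2: a rise of $i_*$ produces alarms.} Suppose that $i_*$ is never dropped at level $\ell$, and let $\alpha$ be the number of alarms of $j_*$ at this level. We claim that
\begin{equation}\label{eq:alarms}
\alpha\ge\min\{m,\ \rho_\ell/(6\delta_\ell)-1\}.
\end{equation}
Assume $\alpha<m$. The alarms cut the horizon into at most $\alpha+1$ pieces. For a piece $(t',t'']$, let $t\ge t'$ be the largest multiple of $\lceil\sqrt T\rceil$ that is less than $t''$. Either $t=t'$ or no alarm was raised at checkpoint $t$. In both cases the lead of $i_*$ over $\pi_\ell$ is at most $5\delta_\ell$ on every subinterval of $(t',t]$. The rest of the piece has at most $\lceil\sqrt T\rceil\le\delta_\ell$ steps. Hence $\rho_\ell\le6\delta_\ell(\alpha+1)$, which proves (\ref{eq:alarms}).

\emph{Step 3: induction over the levels.} We show that each level satisfies at least one of
\[
(\mathrm A_\ell):\ \ r_\ell\le-\Delta_\ell,\qquad\qquad
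(\mathrm B_\ell):\ \ r_\ell\le\Delta_\ell\ \text{ and }\ \rho_\ell\le500\Delta_\ell .
\]
Recall that $\Delta_{\ell+1}=0.998001\Delta_\ell$ and $\delta_\ell\le\Delta_\ell/4000$. By (\ref{eq:keep}), $(\mathrm B_0)$ holds and $(\mathrm A_\ell)$ implies $(\mathrm A_{\ell+1})$. Now assume $(\mathrm B_\ell)$.

Suppose that $i_*$ is dropped at level $\ell$ at the end of step $t$. Its lead over $\pi_\ell$ is at most $-502\Delta_\ell+\delta_\ell$ up to step $t$, and at most $\rho_\ell\le500\Delta_\ell$ afterwards. So $(\mathrm A_\ell)$ holds, and with it $(\mathrm A_{\ell+1})$.

If $i_*$ is never dropped at level $\ell$, there are three cases.
\begin{itemize}
\item If $\rho_\ell>400\Delta_\ell$, then (\ref{eq:alarms}) gives $\alpha=m$. By (\ref{eq:gain}), $r_{\ell+1}\le\Delta_\ell-8000\lambda\delta_\ell=-\Delta_\ell$, so $(\mathrm A_{\ell+1})$ holds.
\item If $\Delta_\ell/2<\rho_\ell\le400\Delta_\ell$, then (\ref{eq:alarms}) gives $\alpha\ge333\lambda-1\ge300\lambda$. By (\ref{eq:gain}), $r_{\ell+1}\le\Delta_\ell-10\lambda\delta_\ell=0.9975\Delta_\ell\le\Delta_{\ell+1}$.
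\item If $\rho_\ell\le\Delta_\ell/2$, then $r_{\ell+1}\le\rho_\ell+\delta_\ell\le\Delta_{\ell+1}$.
\end{itemize}
In the last two cases $\rho_{\ell+1}\le401\Delta_\ell\le500\Delta_{\ell+1}$, so $(\mathrm B_{\ell+1})$ holds. We conclude that $r_\ell\le\Delta_\ell$ for every $\ell$ on $\mathcal E\cap\mathcal G$.

\emph{Step 4: the regret of an agent.} Fix an agent $j$. For each slot, consider the sequence of options that $j$ would play at steps $1,\dots,T$ if that slot were drawn at that step. The regret of this sequence against $i_*$ is $r_\ell-\sum_tz^t_{\ell ja}$ if $j$ is a scout and the slot is $(\ell,a)$ with $a\ge1$. In every other case it is $r_\ell$, where $\ell$ is the level of the slot. Let $Q$ be the average of these regrets, weighted by the slot probabilities. The options at step $t$ are determined before $\sigma^t$ is drawn, so $R_j(T)=E(Q)$.

Just before the last step at which an entry is active, its cumulative estimated lead exceeds $-502\Delta_\ell$. Hence on $\mathcal E$ we have $\sum_tz^t_{\ell ja}\ge-502\Delta_\ell-\delta_\ell-1\ge-503\Delta_\ell$. Moreover
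\[
\sum_{\ell<L}\beta_\ell\Delta_\ell=\frac{\Delta_L}{4000}\sum_{\ell<L}\gamma^{L-\ell}\le\frac{\Delta_L}4 .
\]
On $\mathcal E\cap\mathcal G$ it follows that $Q\le\Delta_L+\sum_{\ell<L}2\beta_\ell\cdot504\Delta_\ell\le253\Delta_L$.

On $\mathcal E$ alone, (\ref{eq:keep}) gives $r_\ell\le\delta_0+\delta_0/(1-\gamma^2)\le\Delta_0$. Thus $Q\le504\Delta_0\le504(n/\gamma)^2\Delta_L$. In all cases $Q\le T$. Therefore
\[
R_j(T)\le253\Delta_L+Ln^{-4}\cdot504(n/\gamma)^2\Delta_L+1=O(\Delta_L)=O\big(\lambda\sqrt{kT\Lambda}\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:observe}]
(a) We use Newman's argument \cite{New}. Let the agents round each observed reward down to a multiple of $1/T$. This changes the regret by at most $1$ and leaves $(T+1)^{n_OT}$ arrays. Given the shared string, the policy is deterministic. For each array consider $n+2$ quantities: the realized regret of each scout, the common realized regret of the other agents, and the number of messages. All are bounded in absolute value by $V=\max(T,nmL)$.

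By Hoeffding's inequality and a union bound, there is a list of $O(V^2n_OT\log T)$ strings over which the average of each quantity, for each array, is within $1$ of its expectation. Agent $1$ broadcasts a uniformly random index into this list, which takes $O(\log T)$ bits.

(b) Take $n=n_*$. An agent can display a bit to those who watch it by playing option $1$ or option $2$. Agent $1$ first displays the index from part (a). After each checkpoint the policy is paused, and the following is done for each level.

Each scout starts with the label of the smallest present key that it knows. For $u=0,\dots,\lambda-1$, each scout displays its label, and scout $j$ watches scout $j+2^u$ (mod $n$) and keeps the label with the smaller key. After this all scouts hold the label of the smallest present key. The remaining agents then read it from scout $1$.

A pause takes a fixed number $O(L\lambda\log n)=O(\log^3n)$ of steps, and there are at most $\sqrt T$ pauses. Their positions are fixed in advance. The rewards of the remaining steps, padded with zeros, thus form an array to which part (a) applies. Each step spent displaying bits adds at most $1$ to the regret.
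\end{proof}

\section{Regret Lower Bounds}

The proofs use random reward arrays. A budget that holds for every array also holds on average, and a lower bound on the average regret holds for some array. The expected reward of the best option in hindsight is at least the expectation of the largest sum of means. We need one standard estimate, of the kind used in \cite{ACFS,SBCA}.

\begin{lemma}\label{lem:kl}
Consider a procedure that runs for $S$ steps and observes the rewards of at most $w$ distinct options at each step. Under $\Pb_0$ all rewards are independent Bernoulli variables of mean $1/2$. The law $\Pb_i$ differs only in that the means of option $i$ are given numbers in $[1/2,1/2+\varepsilon]$, where $\varepsilon\le1/4$. Then for any functions $f_i$ of the transcript with values in $[0,1]$,
\[
\frac1{n_O}\sum_i|E_i(f_i)-E_0(f_i)|\le\varepsilon\sqrt{2wS/n_O}.
\]
\end{lemma}

\begin{proof}
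Let $N_i$ be the number of steps at which option $i$ is observed. By the chain rule, the relative entropy of the transcript under $\Pb_0$ with respect to $\Pb_i$ is at most $-\frac12\ln(1-4\varepsilon^2)E_0(N_i)\le4\varepsilon^2E_0(N_i)$. By Pinsker's inequality, $|E_i(f_i)-E_0(f_i)|\le\varepsilon\sqrt{2E_0(N_i)}$. Now use Jensen's inequality and $\sum_iN_i\le wS$.
\end{proof}

Given the history up to some step, the \emph{isolated version} of agent $j$ is the single agent procedure that follows the rule of $j$ from then on as though no communication occurred. If the rule itself asks to communicate, the procedure records this and plays option $1$ thereafter. It makes the same choices as $j$ up to and including the step that ends with the next communication.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{The first bound.} Let a uniformly random option have mean $1/2+\varepsilon$ at all steps, where $\varepsilon=\frac18\sqrt{n_O/(n_*T)}$, and let the others have mean $1/2$. Apply Lemma \ref{lem:kl} to the whole group, with $w=n_*$, $S=T$, and $f_i$ the fraction of steps at which $j$ plays $i$. The expected fraction of steps at which $j$ plays the good option is at most $1/2+\sqrt2/8<3/4$. The regret is thus at least $\varepsilon T/4=\frac1{32}\sqrt{n_OT/n_*}$.

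\emph{The second bound.} Let $H=\max(6,\lceil4\sqrt B\rceil)\le4\sqrt B+6$ and $M=2^H$. It suffices to prove the bound $16^{-H-1}\sqrt{n_OT}$. If $n_O<H^2M$ then $\sqrt{n_O}\le4^H$, and the first bound, which is at least $\sqrt T/32$, is already larger. So assume $T\ge n_O\ge H^2M$.

\emph{Construction.} Divide time into $H$ \emph{epochs}, each epoch into $M$ \emph{trials}, and each trial into $H$ \emph{blocks} of $d=\lfloor T/(H^2M)\rfloor\ge T/(2H^2M)$ steps. Any leftover steps come at the end. For $s=1,\dots,H$ put
\[
\varepsilon_s=2^{s-H}\,\frac{\sqrt{n_O/T}}{4MH},\qquad g_s=\varepsilon_sd .
\]
In each trial of epoch $s$, a new uniformly random option is \emph{hot} in the first block. After each block in which it is hot, a fair coin decides whether it stays hot for the next block of the trial. Given these choices the rewards are independent Bernoulli variables, of mean $1/2+\varepsilon_s$ for a hot option and $1/2$ otherwise.

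Environment $s$ follows this description in epochs $1,\dots,s$ and has no hot options afterwards. Let $B_s$ be the expected number of exchanges in epoch $s$. It is the same in all environments $s'\ge s$, so $\sum_sB_s\le B$. By the \emph{excess} of an option or an agent we mean the sum of its mean rewards minus $1/2$ per step.

\emph{The best option.} A given trial is hot in all $H$ blocks with probability $2/M$. So some trial of epoch $s$ is hot throughout with probability at least $1-e^{-2}>3/4$. In environment $s$ the expected largest excess of an option is therefore at least $\frac34Hg_s$.

\emph{The agent.} Fix a trial of epoch $s$. Let $\tau$ be its first step that ends with an exchange, with $\tau=\infty$ if there is none. Up to and including step $\tau$, agent $j$ agrees with its isolated version started at the beginning of the trial. Condition on the earlier history, the agents' random strings and the fair coins of this trial. The hot option is still uniform. By Lemma \ref{lem:kl} with $w=1$ and $S=Hd\le T$, the expected number of times that the isolated version plays this option in the trial is at most
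\[
Hd\Big(\frac1{n_O}+\varepsilon_s\sqrt{\frac{2T}{n_O}}\Big)\le Hd\Big(\frac1{2MH}+\frac1{2MH}\Big)=\frac dM .
\]
These steps contribute at most $g_s/M$ to the expected excess of $j$.

The event that $\tau$ lies in a given block is independent of the coins tossed after that block. Given this event, the expected number of hot blocks from that block on is at most $2$. The steps after $\tau$ thus contribute at most $2g_s\Pb(\tau<\infty)$. Summing over the $M$ trials, the expected excess of $j$ in epoch $s$ is at most $g_s(2B_s+1)$.

\emph{Summation over the scales.} The average regret $\bar R_s$ of $j$ in environment $s$ satisfies
\[
\bar R_s\ge\tfrac34Hg_s-\sum_{u\le s}g_u(2B_u+1).
\]
Since $g_u/g_s=2^{u-s}$, $4B\le H^2/4$ and $H\ge6$,
\[
\sum_{s=1}^H\frac{\bar R_s}{g_s}\ge\tfrac34H^2-2(2B+H)\ge\tfrac12H^2-2H\ge H .
\]
Hence for some $s$
\[
\bar R_s\ge g_s\ge g_1\ge\frac{\sqrt{n_OT}}{4H^3\,8^H}\ge16^{-H-1}\sqrt{n_OT},
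\]
where the last step uses $H^3\le4\cdot2^H$ for $H\ge6$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:trade}]
The lower bound is Theorem \ref{thm:lower}. For the upper bound, choose $C_0$ such that $Lm\le C_0(\log_2n)^2$ for all $n\ge2$, and let $n=\min(n_*,\lfloor2^{\sqrt{B/C_0}}\rfloor)$.

If $n\ge2$, the policy of Theorem \ref{thm:upper} has budget $B$. Its regret has the stated form when $n=n_*$. When $n<n_*$ we use $n^{-1/2}\log n=O(n^{-1/4})=O(2^{-c\sqrt B})$ with $c\le1/(4\sqrt{C_0})$.

If $n=1$, then $n_*=1$ or $B<C_0$, and the maximum in the upper bound is at least a positive constant. It then suffices for each agent to run Exp3 alone, which has regret $O(\sqrt{n_OT\log n_O})$ \cite{ACFS}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:passive}]
Take $4B$ disjoint blocks of $d=\lfloor T/(4B)\rfloor\ge\max(n_O,T/(8B))$ consecutive steps. Let $\Pb_0$ be the law under which all rewards are independent Bernoulli variables of mean $1/2$. Under $\Pb_0$ there is a block in which $j$ listens with probability at most $1/4$. Let $\Pb_i$ raise the mean of option $i$ by $\varepsilon=\frac16\sqrt{n_O/d}$ in this block only. The history before the block has the same law under all of these measures.

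Start the isolated version of $j$ at the beginning of the block. Let $f_i$ be the indicator that, during the block, it never asks to listen and plays $i$ at most $d/2$ times. At most one option is played more than $d/2$ times. So the average of $E_0(f_i)$ over $i$ is at least $3/4-1/n_O\ge1/2$. By Lemma \ref{lem:kl}, applied given the earlier history, the average of $E_i(f_i)$ is at least $1/2-\sqrt2/6>1/4$.

When $f_i=1$, agent $j$ agrees with its isolated version throughout the block and misses option $i$ at least $d/2$ times. Under $\Pb_i$ no option ever has a larger mean than $i$. The regret averaged over $i$ is therefore at least
\[
\frac14\cdot\frac{\varepsilon d}2=\frac{\sqrt{n_Od}}{48}\ge\frac1{136}\sqrt{\frac{n_OT}B}.\qedhere
\]
\end{proof}

\end{document}
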